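# A Short Convergence Proof for Interior-Point Gradient Methods with Consistent Diagonal Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Y. Zhang's convergence theorem for interior-point gradient methods with consistent diagonal scalings and a truncated Armijo–Wolfe line search under simple bounds. The theorem says that, if the objective values stay bounded below, then the differences of successive iterates tend to zero and every limit point is a KKT point. If, in addition, a limit point exists and the objective is L-nonlinear, then the whole sequence converges. We take limits in the line search rule itself instead of estimating the Wolfe steps. As a result, the gradient needs only to be continuous, whereas the original proof requires it to be locally Lipschitz.

**Key Words.** Simple bounds, diagonal scaling, Wolfe condition, L-nonlinear function, convergence of iterates.

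## 1 Introduction

A gradient method can be made to respect bounds on the variables by slowing each variable down as it nears a bound. The resulting iteration needs neither projections nor linear solves. Its analysis has one main obstacle: the scaling degenerates at the boundary, so a small search direction no longer indicates a small gradient.

The problem under study is

$$\min\{f(x): x\in\mathcal F\},\qquad \mathcal F=\{x\in\Re^n: a\le x\le b\}, \tag{1}$$

where $f$ is continuously differentiable on $\mathcal F$, $a<b$, and infinite bounds are allowed. A point $x\in\mathcal F$ is a Karush-Kuhn-Tucker (KKT) point if there are $u,v\ge0$ with

$$\nabla f(x)=u-v,\qquad (x-a)\circ u=0,\qquad (b-x)\circ v=0. \tag{2}$$

Here $\circ$ is the component-wise product and $\infty\cdot0=0$.

Scaling by the distance to the boundary goes back to Dikin [4], and was developed for nonlinear problems with bounds by Coleman and Li [3]. Zhang [11] introduced the interior-point gradient (IPG) algorithm, consistent scalings and L-nonlinear functions, and proved the theorem that concerns us. Methods with particular scalings are analyzed in [5, 8]. To our knowledge, [11] contains the only previous proof of the general theorem.

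That proof uses a Lipschitz constant to bound the step lengths from below, derives asymptotic complementarity on bounded subsequences, and then transfers it to limit points. We bypass this chain. Once $x_{k+1}-x_k\to0$, the two gradients in the Wolfe condition have the same limit along any convergent subsequence of iterates. The limiting slope $\sigma\le0$ then satisfies $\sigma\ge c_2\sigma$ with $c_2<1$. Hence $\sigma=0$, and for a consistent scaling this equation gives the KKT conditions. Section 6 compares the two proofs and identifies the ideas we have borrowed.

### 1.1 A form of the KKT conditions

For $x\in\mathcal F$, let $e(x)$ list the bounds toward which $-\nabla f(x)$ points, and let $h(x)$ list the distances to them, truncated at one:

$$[e(x)]_i=\begin{cases}[a]_i,& [\nabla f(x)]_i>0,\\ [b]_i,& [\nabla f(x)]_i\le 0,\end{cases}\qquad [h(x)]_i=\min\big(1,\ |[x-e(x)]_i|\big). \tag{3}$$

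In [11] each variable is normalized to range over $\Re$, $[0,\infty)$ or $[0,1]$. In that case $h$ is exactly the function of [11, (8)], a variant of the scaling in [3]. We do not need the normalization.

A point $x\in\mathcal F$ is a KKT point if and only if

$$[x]_i=[e(x)]_i\quad\text{whenever}\quad[\nabla f(x)]_i\neq0. \tag{4}$$

Indeed, in (2) a positive gradient component forces $[u]_i>0$ and so $[x]_i=[a]_i$, while a negative one forces $[x]_i=[b]_i$. Conversely, given (4), take $u$ and $v$ to be the positive and negative parts of $\nabla f(x)$.

### 1.2 Notations

We write $[x]_i$ for the $i$-th component of $x$, $\|\cdot\|$ for the Euclidean norm, and $g_k$ for $\nabla f(x_k)$. Inequalities and absolute values of vectors are understood component-wise.

Section 2 recalls the algorithm, Section 3 states the theorem, and Section 4 proves it. Section 5 gives an example outside the reach of the original argument, and Section 6 discusses related proofs.

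## 2 Interior-Point Gradient Algorithm

The method of [11] has parameters $\tau\in(0,1)$, $\hat\alpha\ge1$ and $0<c_1<c_2<1$.

**IPG Algorithm.** Given $x_0$ in the interior of $\mathcal F$, repeat for $k=0,1,2,\dots$

1. Pick a vector $d_k>0$ and form $p_k=-d_k\circ g_k$.
2. Pick $\tau_k\in[\tau,1)$. With $\hat\alpha_k=\sup\{\alpha:x_k+\alpha p_k\in\mathcal F\}$, the longest permitted step is $m_k=\min(\hat\alpha,\tau_k\hat\alpha_k)$.
3. Take $\alpha_k\in(0,m_k]$ satisfying both (5) and (6) below. If there is no such number, take $\alpha_k=m_k$.
4. Move to $x_{k+1}=x_k+\alpha_kp_k$.

The two tests are those of Armijo [1] and Wolfe [10]:

$$f(x_k+\alpha p_k)\le f(x_k)+c_1\alpha\, g_k^Tp_k, \tag{5}$$

$$\nabla f(x_k+\alpha p_k)^Tp_k\ge c_2\,g_k^Tp_k. \tag{6}$$

The iterates stay in the interior of $\mathcal F$, and at every iteration

$$g_{k+1}^Tp_k\ge c_2\,g_k^Tp_k\qquad\text{or}\qquad\alpha_k=m_k. \tag{7}$$

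Moreover, $\alpha_k$ always satisfies (5). This standard fact is stated without proof in [11], so we verify it. If (5) fails at $m_k$, then $p_k\ne0$, and the function $\phi(\alpha)=f(x_k+\alpha p_k)-f(x_k)-c_1\alpha g_k^Tp_k$ has $\phi(0)=0$, $\phi'(0)<0$ and $\phi(m_k)>0$. At a minimizer of $\phi$ over $[0,m_k]$ we therefore have $\phi<0$ and $\phi'=0$. These give (5) and (6), so the fallback $\alpha_k=m_k$ is not used.

Since $g_k^Tp_k\le0$, it follows that $\{f(x_k)\}$ is non-increasing.

## 3 Main Result

The theorem involves two notions, both taken from [11].

### 3.1 Consistent Scalings

**Definition 1.** *The sequence $\{d_k\}$ is consistent if $d_k=s_k\circ h(x_k)$, where the vectors $s_k>0$ are bounded and, for each $i$, $[h(x_k)]_i\to0$ along every subsequence on which $[s_k]_i\to0$.*

Examples are $d_k=h(x_k)$ and the affine scaling $d_k=h(x_k)\circ h(x_k)$.

### 3.2 L-nonlinear Functions

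**Definition 2.** *The function $f$ is L-nonlinear at $\bar x$ if, for some $\rho>0$, the system*

$$f(y)=f(\bar x),\qquad \nabla f(\bar x)^T(y-\bar x)=0 \tag{8}$$

*has no solution with $0<\|y-\bar x\|<\rho$. It is L-nonlinear if this holds at every point.*

Strictly convex and strictly concave functions have this property. We shall use it only for $y\in\mathcal F$.

### 3.3 Global Convergence

**Theorem 1.** *Suppose that $f$ is continuously differentiable on $\mathcal F$ and that the IPG algorithm is run with a consistent scaling sequence. Unless $f(x_k)\to-\infty$, we have $\|x_{k+1}-x_k\|\to0$, and exactly one of the following holds:*

**(1)** $\|x_k\|\to\infty$;

**(2)** *$\{x_k\}$ has limit points, and all of them are KKT points.*

*In case* **(2)**, *if $f$ is L-nonlinear at one of the limit points, then the whole sequence converges to that KKT point.*

Two observations show that this contains Theorem 1 of [11].

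- There the gradient is assumed Lipschitz on compact subsets of $\mathcal F$. Such a gradient is continuous on $\mathcal F$.
- There the last assertion is stated for L-nonlinear $f$. Such an $f$ is in particular L-nonlinear at a limit point.

As in [11], we do not assume that the iterates or the level sets are bounded, or that $f$ is bounded below on $\mathcal F$.

## 4 Proof of Convergence

Assume the hypotheses of Theorem 1, and assume that the monotone sequence $\{f(x_k)\}$ has a finite limit. By continuity, $f$ takes this value at every limit point of $\{x_k\}$. A sequence in $\Re^n$ has no limit point exactly when its norm tends to infinity, so the theorem amounts to the three lemmas below.

Let $M$ bound the components of all the $s_k$. Since $h\le1$, it also bounds those of the $d_k$.

**Lemma 1.** $\|x_{k+1}-x_k\|\to0$.

*Proof.* By $0<\alpha_k[d_k]_i\le\hat\alpha M$ and (5),

$$\|x_{k+1}-x_k\|^2=\sum_i\alpha_k^2[d_k]_i^2[g_k]_i^2\le\hat\alpha M\,(-\alpha_kg_k^Tp_k)\le\frac{\hat\alpha M}{c_1}\big(f(x_k)-f(x_{k+1})\big)\to0.\qquad\square$$

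**Lemma 2.** *Every limit point $\bar x$ of $\{x_k\}$ is a KKT point.*

*Proof.* Pass to a subsequence on which $x_k\to\bar x$, the bounded vectors $s_k$ and $h(x_k)$ have limits $\bar s$ and $\bar h$, and the same alternative of (7) always holds. By Lemma 1, both $g_k$ and $g_{k+1}$ tend to $\bar g=\nabla f(\bar x)$. Also $p_k\to\bar p=-\bar s\circ\bar h\circ\bar g$.

Under the first alternative, we obtain $\bar g^T\bar p\ge c_2\,\bar g^T\bar p$ in the limit, and so $\bar g^T\bar p\ge0$.

Under the second, choose $C>0$ bounding $M\|g_k\|$ on the subsequence, so that $|p_k|\le C\,h(x_k)$. Each component of $p_k$ points toward the corresponding bound in $e(x_k)$, so $x_k+p_k/C\in\mathcal F$ by (3). Thus $\alpha_k=m_k\ge\min(\hat\alpha,\tau/C)$. Since $\alpha_kp_k\to0$ by Lemma 1, $\bar p=0$.

In both cases,

$$\sum_i[\bar s]_i[\bar h]_i[\bar g]_i^2=-\bar g^T\bar p\le0,$$

so all the nonnegative terms of this sum vanish. Let $[\bar g]_i\ne0$. Then $[\bar s]_i[\bar h]_i=0$, and consistency gives $[\bar h]_i=0$. Eventually $[g_k]_i$ has the sign of $[\bar g]_i$, so $[e(x_k)]_i=[e(\bar x)]_i$. Taking limits in (3) gives $0=[\bar h]_i=\min(1,|[\bar x-e(\bar x)]_i|)$, which is (4). $\square$

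**Lemma 3.** *If $f$ is L-nonlinear at a limit point $\bar x$, then $x_k\to\bar x$.*

*Proof.* Suppose not, and take $\rho$ from Definition 2. Let $B$ be a closed ball about $\bar x$ of radius $r\in(0,\rho)$, so small that infinitely many iterates lie outside $B$ and the nonzero components of $\nabla f(\bar x)$ keep their signs on $B\cap\mathcal F$.

Since $\bar x$ is a limit point, there are infinitely many $k$ with $x_k\in B$ and $x_{k+1}\notin B$. By Lemma 1, these $x_k$ have a limit point $y$ with $\|y-\bar x\|=r$. By Lemma 2, both $y$ and $\bar x$ satisfy (4), so

$$[y]_i=[e(y)]_i=[e(\bar x)]_i=[\bar x]_i\quad\text{whenever}\quad[\nabla f(\bar x)]_i\ne0.$$

Hence $\nabla f(\bar x)^T(y-\bar x)=0$. Also $f(y)=f(\bar x)$, because both are limit points. Thus $y$ solves (8), a contradiction. $\square$

This completes the proof of Theorem 1.

## 5 An Example

The central estimate in [11] is its inequality (24), which keeps $\alpha_k$ away from zero along every bounded subsequence of iterates. Under the hypotheses of Theorem 1 this estimate can be false.

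Take $\mathcal F=\Re$, $f(x)=|x|^{3/2}$, $d_k=h(x_k)=1$ and $c_1\le 7/15$. We claim that

$$x_k=(-1/4)^k,\qquad \alpha_k=\tfrac56|x_k|^{1/2}=\tfrac56\,2^{-k}$$

is a run of the IPG algorithm. Indeed, $\alpha_k<\hat\alpha=m_k$ and $\alpha_kp_k=-\frac54x_k$. Condition (5) holds because

$$f(x_k)-f(x_{k+1})=\tfrac78|x_k|^{3/2},\qquad -\alpha_kg_kp_k=\tfrac{15}8|x_k|^{3/2},$$

and (6) holds because $g_{k+1}p_k>0>g_kp_k$. The iterates converge to the minimizer, as Theorem 1 predicts, although the step lengths are summable.

## 6 Discussions

The main saving is in Lemma 2. It does the work of the following parts of [11]:

- the Lipschitz estimates (15) and (16) for the step length;
- the Rayleigh quotient bound (23) and the uniform step bound (24);
- the asymptotic complementarity property (Lemma 2 there) and its transfer to limit points (Lemma 3 there).

The only lower bound on a step that we retain is the feasibility observation $x_k+p_k/C\in\mathcal F$, which corresponds to [11, (22)]. The auxiliary conditions C1–C5 of [11] are not needed, and formula (3) replaces its index sets.

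Several ingredients are borrowed. Lemma 1 is the familiar sufficient-decrease inequality, used here in place of the component-wise argument by contradiction in [11]. Lemma 3 joins two known ideas in a single argument. One is Zhang's observation [11, Lemma 4] that KKT points near a KKT point $\bar x$ lie in the tangent space at $\bar x$. The other is the crossing argument for sequences with vanishing increments, which goes back to Ostrowski [9].

Taking limits in a line search test is also classical in unconstrained optimization; see Bertsekas [2, Proposition 1.2.1] for Armijo backtracking. Mannel [7, Theorem 4.11] shows, for an unconstrained quasi-Newton method, that a continuous gradient suffices with Wolfe steps. Khanh, Mordukhovich and Tran [6, Theorem 3.4] give an abstract unconstrained result that combines stationarity of limit points with Ostrowski's argument.

These three results concern directions that can tend to zero along a convergent subsequence only if the gradients do. That property fails for the IPG algorithm at a boundary KKT point with nonzero gradient, so they do not apply as stated. Lemma 2 avoids it by keeping the limiting slope in the form $-\sum_i[\bar s]_i[\bar h]_i[\bar g]_i^2$, from which the KKT conditions can be read off one term at a time.

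## References

[1] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. Pacific Journal of Mathematics 16 (1966), 1–3.

[2] D. P. Bertsekas. *Nonlinear Programming.* Second edition, Athena Scientific, Belmont, 1999.

[3] T. F. Coleman and Y. Li. An interior trust region approach for nonlinear minimization subject to bounds. SIAM Journal on Optimization 6 (1996), 418–445.

[4] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. Soviet Mathematics Doklady 8 (1967), 674–675.

[5] W. W. Hager, B. A. Mair and H. Zhang. An affine-scaling interior-point CBB method for box-constrained optimization. Mathematical Programming 119 (2009), 1–32.

[6] P. D. Khanh, B. S. Mordukhovich and D. B. Tran. Inexact reduced gradient methods in nonconvex optimization. arXiv:2204.01806, 2022.

[7] F. Mannel. A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805, 2024.

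[8] M. Merritt and Y. Zhang. An interior-point gradient method for large-scale totally nonnegative least squares problems. CAAM Technical Report TR04-08, Rice University, 2004.

[9] A. M. Ostrowski. *Solution of Equations and Systems of Equations.* Academic Press, New York, 1966.

[10] P. Wolfe. Convergence conditions for ascent methods. SIAM Review 11 (1969), 226–235.

[11] Y. Zhang. Interior-point gradient methods with diagonal-scalings for simple-bound constrained optimization. CAAM Technical Report TR04-06, Rice University, 2004.
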